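# A Sharp Cooling Threshold for Distributed Strongly Convex Optimization With Finite-Range State-Dependent Interactions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents with private smooth, strongly convex costs seek the minimizer of their sum. Two neighbors in a connected social graph interact only while their states are within distance $r$, so the actual network may be disconnected and the distributed gradient method may stall. We add Gaussian noise of decreasing temperature and determine how slowly it must be cooled. The weights are symmetric and nonincreasing in distance. The links are fixed or, for weights with a hard cut-off, randomly activated. Under mild step-size conditions, the agents almost surely freeze into coalitions. A given fragmentation has positive probability if its merging barrier exceeds the cooling constant $c$ of the schedule, and probability zero if the barrier is below $c$. This yields an explicit $c^*$ such that, from every initial state, the algorithm converges to the optimum in mean square when $c>c^*$ and fails with positive probability when $c<c^*$. The case $c=c^*$ is left open. For doubly stochastic weights under arbitrary B-connected switching, we give a sufficient cooling constant that needs a lower bound on the weights only between nearby agents. On a fixed graph with slow enough cooling, agents that know their degrees can turn the noise off and converge almost surely.**

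***Index Terms*—Distributed optimization, state-dependent networks, bounded confidence, simulated annealing, time-varying topologies.**

## I. Introduction

In distributed optimization, agents minimize a sum of private costs by combining local gradient steps with averaging over a network [2]. When the states are positions or opinions, the network depends on them: radios have a limited range, and people ignore views far from their own [3], [4]. Alaviani and Elia [1] asked whether agents whose influence on each other is dictated by proximity can still optimize together.

The existing answers assume that distance never disconnects the network. In [1], the union of the graphs must be strongly connected *at every state*, and weights of infinite range are used to avoid finite radii. A random version is treated in [5]. In [6], links remain available at all distances, with a probability that decays polynomially. Results for very general graph sequences, such as infinitely often connected graphs [7] or time-varying row-stochastic matrices [8], take connectivity of the realized sequence as a hypothesis. Connectivity-preserving controllers [9] need a connected start.

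With a finite range, connectivity is an outcome of the dynamics, and it can fail. Two agents that start at their own minimizers, out of range of each other, never move. We know of no earlier convergence theorem for the distributed gradient method that covers such initial states.

Two other lines of work are close to ours. Without private costs, persistent bounded noise drives the Hegselmann–Krause model to approximate consensus [10], and clusters diffuse until they collide [11], [12]. Prejudiced agents under noise of fixed amplitude are studied in [13]. In exact optimization the noise has to vanish, while the costs keep pulling the clusters apart.

Vanishing noise is the subject of simulated annealing, for which Hajek [14] found the critical logarithmic schedule on finite state spaces; see [15] for recursions in $\Re^n$. Swenson, Kar, Poor, and Moura [16] introduced distributed annealing to escape local minima of nonconvex costs, over state-independent graphs that are connected in the mean. Our iteration has the same form as theirs. Here the costs are convex, and the traps are created by the network.

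**Contribution:** For smooth strongly convex costs and the finite-range networks of Assumption 2, we prove a Hajek-type theorem for the formation of the network (Theorem 1). The agents freeze into coalitions. Apart from boundary cases, we identify exactly which coalition structures can occur, and hence the critical cooling constant for global optimization. This constant depends only on the costs, the social graph and the range.

Theorem 2 gives a sufficient constant for general doubly stochastic weights under B-connected switching. It requires connectivity only near consensus. Theorem 3 gives almost sure convergence on a fixed graph when agents know their degrees. Some schedules satisfy all three theorems on every instance. The iteration transmits only states and uses no common origin at which the agents could agree to meet.

Section II collects known facts, and Section III describes the networks. Section IV contains the results and the main proof. Section V works out an example, and Section VI concludes.

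*Notations:* $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. For $x=(x_1,\dots,x_m)\in\Re^{mn}$ and an edge $e=\{i,j\}$ with a fixed orientation, $D_ex=x_i-x_j$, so $\|D_e\|\le2$. The letter $C$ denotes constants that may change from line to line.

## II. Preliminaries

A doubly stochastic matrix has norm one. We also use three standard results.

*Lemma 1 [17]:* If $g$ is $\rho$-strongly convex with $K$-Lipschitz gradient and $0<\beta\le1/K$, then $x\mapsto x-\beta\nabla g(x)$ is $(1-\rho\beta)$-Lipschitz.

*Lemma 2 [18]:* Let $a_t\ge0$ and $a_{t+1}\le(1-b_t)a_t+b_th_t$, where $b_t\in[0,1]$, $\sum b_t=\infty$ and $\limsup h_t\le0$. Then $a_t\to0$.

*Lemma 3 (Lévy's Borel–Cantelli lemma [19]):* Let $(\mathcal F_k)$ be a filtration and $H_k\in\mathcal F_{k+1}$. Almost surely (a.s.), infinitely many $H_k$ occur if and only if $\sum_k\Pr(H_k\mid\mathcal F_k)=\infty$.

## III. Problem Formulation

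The agents $\mathcal V=\{1,\dots,m\}$, $m\ge2$, want to solve

$$\min_{x\in\mathcal C}\ f(x):=\sum_{i=1}^m f_i(x_i),\qquad \mathcal C=\{x\in\Re^{mn}:x_1=\dots=x_m\}.\tag{1}$$

*Assumption 1:* Each $f_i$ is $\rho$-strongly convex and has a $K$-Lipschitz gradient.

Let $x^*$ be the solution of (1). At time $t$ the agents average with a doubly stochastic matrix $\mathcal W_t(x_t)$, which is a Borel function of the state. Put $W_t=\mathcal W_t\otimes I_n$ and $L_t=I-W_t$. Our main model is the following.

*Assumption 2 (finite range):* The social graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, and $r>0$. Each edge has a nonincreasing kernel $\phi_e$, positive on $[0,r)$ and zero on $(r,\infty)$, with $\sum_{e\ni i}\phi_e(0)\le1$ for all $i$. Write $\phi_e[x]=\phi_e(\|D_ex\|)$. For $i\ne j$, the $(i,j)$ entry of $\mathcal W_t(x)$ is $\phi_e[x]$ if $e=\{i,j\}$ belongs to the active set $\mathcal E_t\subseteq\mathcal E$, and zero otherwise. One of the following holds.

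(a) *Fixed links:* $\mathcal E_t=\mathcal E$ for all $t$.

(b) *Random links:* the sets $\mathcal E_t$ are i.i.d., and $\Pr(\mathcal E_t=\{e\})>0$ and $\phi_e(r)>0$ for every $e\in\mathcal E$.

Case (a) allows both continuous and discontinuous kernels. Case (b) includes pairwise gossip, as in the Deffuant model [4], and independent link failures. In both cases $0\preceq L_t(x)\preceq2I$ and

$$\langle L_t(x)x',x''\rangle=\sum_{e\in\mathcal E_t}\phi_e[x]\,\langle D_ex',D_ex''\rangle.\tag{2}$$

We set $w_0=\min_e\phi_e(r/2)$ in case (a) and $w_0=\min_e\phi_e(r)$ in case (b).

Theorem 2 uses the following alternative to Assumption 2.

*Assumption 3 (connectivity near consensus):* The digraphs $(\mathcal V,\mathcal E_t)$ are deterministic, and the union of any $B$ consecutive ones is strongly connected. There are $r,w_0>0$ such that the $(i,j)$ entry of $\mathcal W_t(x)$ is at least $w_0$ whenever $(j,i)\in\mathcal E_t$ and $\|x_i-x_j\|\le r/2$.

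*Remark 1:* Some restriction on the switching is needed. The main theorem of [1] asks only that each graph recur infinitely often, but it is false in that generality (Appendix C). We use no result of [1].

*Definition 1:* A *coalition partition* $P$ divides $\mathcal V$ into blocks that induce connected subgraphs of $\mathcal G$. It is *trivial* if $P=\{\mathcal V\}$. Edges within blocks are *inner edges*, and the others are *cut edges*. Let $\mathcal C_P$ be the subspace of states that are constant on blocks, let $\Pi_P$ be the orthogonal projection onto it, and put $v_P(x)=\|x-\Pi_Px\|$.

Under Assumption 3 we use only the trivial partition, which has no cut edges.

*Definition 2:* A trajectory *freezes into* $P$ if $v_P(x_t)\to0$ and $\phi_e[x_t]\to0$ for every cut edge $e$.

In that case the inner edges have lengths tending to zero, and the cut edges satisfy $\liminf\|D_ex_t\|\ge r$. Hence $P$ is unique.

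*Definition 3:* Let $f_A=\sum_{i\in A}f_i$. The *merging barrier* of two blocks is

$$\Delta(A,A')=\min_{\|s-s'\|\le r}\big[f_A(s)+f_{A'}(s')\big]-\min f_A-\min f_{A'}.$$

For nontrivial $P$, let $\Delta(P)$ be the least barrier between two blocks joined by a cut edge. Define

$$c^*=\max\{\Delta(P):P\text{ a nontrivial coalition partition}\}.\tag{3}$$

Let $y^P$ minimize $f$ on $\mathcal C_P$, and put $U(y)=f(y)-f(y^P)$ for $y\in\mathcal C_P$. The function $U$ is $\rho$-strongly convex on $\mathcal C_P$, and its gradient $\nabla U=\Pi_P\nabla f$ is $K$-Lipschitz. Moreover, $\Delta(P)$ is the minimum of $U$ over the points of $\mathcal C_P$ at which some cut edge has length at most $r$.

## IV. Main Results

From a deterministic $x_0$, the agents run

$$x_{t+1}=(1-\eta_t)x_t+\eta_tW_t(x_t)x_t-\alpha_t\nabla f(x_t)+\sigma_t\xi_t,\qquad\sigma_t=\sqrt{2\alpha_tT_t}.\tag{4}$$

The $\xi_t$ are independent standard Gaussian vectors, independent of the links. Without noise, (4) is the algorithm of [1] up to a change of parameters. Let $\mathcal F_t$ be generated by the links and the noise before time $t$.

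*Assumption 4:* The deterministic parameters satisfy $\eta_t\in[\eta_-,\eta_+]\subset(0,1)$, $0<\alpha_t\le(1-\eta_+)/K$ and $\sum\alpha_t=\infty$. The temperatures $T_t>0$ are nonincreasing and tend to zero. Moreover,

$$\ell_t(\alpha_t+\sigma_t)\sqrt{\log t}\to0,$$

where $\ell_t=\log(t+3)$ under Assumption 2(b) and $\ell_t=1$ otherwise.

Put $\tau_t=\sum_{k<t}\alpha_k$ and define the *cooling constant*

$$c=\limsup_{t\to\infty}T_t\log\tau_t\in[0,\infty].\tag{5}$$

**Theorem 1:** Let Assumptions 1, 2 and 4 hold, and let $x_0$ be arbitrary.

(i) Almost surely, the trajectory freezes into some coalition partition.

(ii) If $P$ is nontrivial and $\Delta(P)<c$, the probability of freezing into $P$ is zero.

(iii) If $P$ is nontrivial and $\Delta(P)>c$, there is an event of positive probability on which the trajectory freezes into $P$ and converges to $y^P$ in mean square.

(iv) If $c>c^*$, the agents reach consensus a.s. and $\mathbb E\|x_t-x^*\|^2\to0$. If $c<c^*$, then with positive probability two agents satisfy $\liminf\|x_{i,t}-x_{j,t}\|\ge r$.

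**Theorem 2:** Let Assumptions 1, 3 and 4 hold, and suppose that

$$c>c^\dagger:=\|\nabla f(x^*)\|^2/(2\rho).$$

Then, from every $x_0$, the agents reach consensus a.s. and $\mathbb E\|x_t-x^*\|^2\to0$.

**Theorem 3:** Let Assumptions 1, 2(a) and 4 hold, with $c>mc^*$. Modify (4) so that agent $i$ adds its noise only when fewer than $\deg_{\mathcal G}(i)$ of its neighbors are within distance $r/2$. Then, from every $x_0$, a.s. the noise is used only finitely often and $x_t\to x^*$.

*Remark 2:* Take $\alpha_t$ proportional to $(t+1)^{-\zeta}$ with $0<\zeta<1$, and $T_t=(\log(t+3))^{-1/2}$. Then $c=\infty$, so this schedule needs no knowledge of $c^*$, $c^\dagger$ or $m$.

*Remark 3:* Suppose that the only noise comes from independent $N(0,\varsigma^2I)$ errors in the gradients, so that $T_t=\varsigma^2\alpha_t/2$. Polynomially decaying steps give $c=0$, and fragmentation then has positive probability whenever $c^*>0$. On a fixed graph, nonincreasing steps $\alpha_t\sim a/\log t$ give $c=a\varsigma^2/2$. Thus $2c^*/(\varsigma^2\log t)$ is the critical step size for distributed stochastic gradient descent in this model.

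*Remark 4:* Randomness cannot be removed, and the almost sure convergence of Theorem 3 needs side information such as the degrees. Appendix C proves this for translation-invariant rules.

**Novelty:** The change of measure and the time-reversed gradient path used below are standard in large deviations [20]. Steering a bounded-confidence system by its noise appears in [10], and the energy in Step 1 is a known Lyapunov function [21]. These tools leave two difficulties. A collision can tear existing coalitions apart. Also, coalitions can remain tethered at distance almost $r$ by forces that vanish and yet are much larger than $\alpha_t$. Steps 1 and 2 resolve these difficulties without any regularity of the kernels beyond Assumption 2.

We first prove four lemmas, valid under Assumptions 1 and 4 together with either Assumption 2 or Assumption 3. Write (4) as

$$x_{t+1}=(I-\eta_tL_t(x_t))x_t+p_t,\qquad p_t=-\alpha_t\nabla f(x_t)+\sigma_t\xi_t.$$

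*Lemma 4:* There is $\lambda>0$ with $\sup_t\mathbb E\,e^{\lambda\|x_t\|^2}<\infty$. Almost surely, $\ell_t\|p_t\|\to0$.

*Proof:* The noiseless update $\hat x_t=x_{t+1}-\sigma_t\xi_t$ is a convex combination of $W_t(x_t)x_t$ and a gradient step of size $\alpha_t/(1-\eta_t)\le1/K$. By Lemma 1, for every $x^\circ\in\mathcal C$,

$$\|\hat x_t-x^\circ\|\le(1-\rho\alpha_t)\|x_t-x^\circ\|+\alpha_t\|\nabla f(x^\circ)\|.\tag{6}$$

Take $x^\circ=0$ and $a=\rho\alpha_t$. Convexity of the square gives $\|\hat x_t\|^2\le(1-a)\|x_t\|^2+Ca$. For $\lambda=\rho/(8T_0)$ we have $2\lambda\sigma_t^2\le a/2$. Integrating over $\xi_t$ gives

$$\mathbb E\big[e^{\lambda\|x_{t+1}\|^2}\mid\mathcal F_t,\mathcal E_t\big]=(1-2\lambda\sigma_t^2)^{-mn/2}\exp\frac{\lambda\|\hat x_t\|^2}{1-2\lambda\sigma_t^2}\le e^{(1-a/2)\lambda\|x_t\|^2+Ca}.$$

By Jensen's inequality and induction, $\mathbb E\,e^{\lambda\|x_t\|^2}\le\max\{e^{\lambda\|x_0\|^2},e^{2C}\}$. The Borel–Cantelli lemma gives $\|x_t\|+\|\xi_t\|=O(\sqrt{\log t})$ a.s., and Assumption 4 finishes the proof. ∎

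A *sweep* is one time step under Assumption 2(a), and $B$ consecutive steps under Assumption 3. Under Assumption 2(b), it is a run of $|\mathcal E|$ steps in which the edges are active one at a time, in a fixed order.

Let $\mathcal S(t_0)$ be the event that $[t,t+\lceil C_0\ell_t\rceil)$ contains a sweep for every $t\ge t_0$. Fix $C_0$ large. Then this event is certain for deterministic links. For random links, the interval starting at $t$ lacks a sweep with probability $O(t^{-2})$, so $\Pr(\mathcal S(t_0))\to1$.

*Lemma 5:* Fix $P$.

(i) For each $N$ there is $\mu<1$ with the following property. Take at most $N$ matrices $(1-\eta)I+\eta(\mathcal W\otimes I_n)$, where $\eta\in[\eta_-,\eta_+]$ and $\mathcal W$ is doubly stochastic and block diagonal with respect to $P$. If the pairs having weight at least $w_0$ in some $\mathcal W$ connect each block, then the product has norm at most $\mu$ on $\mathcal C_P^\perp$.

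(ii) There is $C_1$ with the following property. Suppose that $\mathcal S(t_0)$ occurs and that, for $t_0\le k<t$, the cut edges carry no weight, $v_P(x_k)\le r/4$ and $\ell_k\|p_k\|\le\varepsilon$. Then

$$v_P(x_t)\le v_P(x_{t_0})+C_1\varepsilon.$$

If these conditions hold for all $k\ge t_0$ and $\ell_k\|p_k\|\to0$, then $v_P(x_t)\to0$.

*Proof:* (i) Each factor is nonexpansive and commutes with $\Pi_P$. If it preserves $\|z\|$, strict convexity of the norm gives $Wz=z$. The identity $\langle z,z-Wz\rangle=\frac12\sum_{i,j}\mathcal W_{ij}\|z_i-z_j\|^2$ then gives $z_i=z_j$ whenever $\mathcal W_{ij}>0$. So the product preserves norms only on $\mathcal C_P$. The admissible tuples of matrices form a compact set, which gives a uniform $\mu$.

(ii) Agents in the same block are within distance $r/2$, so (i) applies to every sweep. Put $t_{j+1}=t_j+\lceil C_0\ell_{t_j}\rceil$. The norms $\|p_k\|$ sum to at most $(C_0+1)\varepsilon$ over $[t_j,t_{j+1})$, and this interval contains a sweep. Hence $v_P(x_{t_{j+1}})\le\mu v_P(x_{t_j})+(C_0+1)\varepsilon$. For $t_j\le t<t_{j+1}$ it follows that $v_P(x_t)\le\mu^jv_P(x_{t_0})+C_1\varepsilon$. For the last claim, apply this bound from later and later starting times. ∎

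When $P$ is fixed, we write $\Pi=\Pi_P$ and $y_t=\Pi x_t$. Then

$$y_{t+1}=y_t-\alpha_t\Pi\nabla f(x_t)-q_t+\sigma_t\Pi\xi_t,\qquad q_t=\eta_t\Pi L_t(x_t)x_t,\tag{7}$$

and $q_t=0$ when the cut edges carry no weight.

*Lemma 6:* Let $\Omega$ be the event that $v_P(x_t)\to0$ and that the cut edges eventually carry no weight. Then $\mathbb E[\|x_t-y^P\|^2\mathbf 1_\Omega]\to0$.

*Proof:* Let $\tilde y_0=y^P$ and $\tilde y_{t+1}=\tilde y_t-\alpha_t\nabla U(\tilde y_t)+\sigma_t\Pi\xi_t$. By Lemma 1,

$$\mathbb E\|\tilde y_{t+1}-y^P\|^2\le(1-\rho\alpha_t)\mathbb E\|\tilde y_t-y^P\|^2+2mn\alpha_tT_t.$$

On $\Omega$, for large $t$,

$$\|y_{t+1}-\tilde y_{t+1}\|\le(1-\rho\alpha_t)\|y_t-\tilde y_t\|+\alpha_tKv_P(x_t).$$

Applying Lemma 2 to both recursions gives convergence in probability on $\Omega$. Lemma 4 gives uniform integrability. ∎

Given $S>0$, let $t^+$ be the first time with $\tau_{t^+}\ge\tau_t+S$. A *control* on $[t,t^+)$ is a sequence $u_k=u_k(x_t,\dots,x_k)$. The controlled process is obtained by adding $\alpha_ku_k$ to the right side of (4). The *cost* of the control is $\frac14\sum_k\alpha_k\|u_k\|^2$.

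*Lemma 7:* Fix a Borel set $\mathcal A$ and numbers $R,S>0$ and $0<h<c$. Suppose that, for all large $t$ and all $\|x_t\|\le R$, some control whose cost is always at most $h$ makes the process visit $\mathcal A$ during $[t,t^+]$ with probability $1-o(1)$, uniformly in $x_t$. Then the uncontrolled process visits $\mathcal A$ infinitely often with probability at least $1-\epsilon(R)$, where $\epsilon(R)=\sup_t\Pr(\|x_t\|>R)$.

*Proof:* The control shifts $\xi_k$ by $\alpha_ku_k/\sigma_k$. The relative entropy of the controlled law with respect to the uncontrolled law is therefore at most $h/T_{t^+}$. Let $\pi'$ and $\pi$ be the probabilities of a visit under these two laws. The data-processing inequality gives

$$\pi'\log(1/\pi)\le h/T_{t^+}+\log2.$$

Choose $h<h_1<h_2<c$. Then $\pi\ge e^{-h_1/T_{t^+}}$ for large $t$.

Take $t_0$ large, and put $t_{j+1}=t_j^+$ and $\pi_j=e^{-h_1/T_{t_{j+1}}}$. There are arbitrarily large $t$ with $T_t\ge h_2/\log\tau_t$. At least $\tau_t/C$ of the windows end by such a time, and each of them has $\pi_j\ge\tau_t^{-h_1/h_2}$. Hence $\sum_j\pi_j=\infty$.

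By Lemma 3, there are infinitely many visits a.s. on the event $\sum_j\pi_j\mathbf 1\{\|x_{t_j}\|\le R\}=\infty$. Outside this event, the ratio

$$\frac{\sum_{j\le N}\pi_j\mathbf 1\{\|x_{t_j}\|>R\}}{\sum_{j\le N}\pi_j}$$

tends to one. Its expectation is at most $\epsilon(R)$, so Fatou's lemma gives the claim. ∎

By Lemma 4, $\epsilon(R)\to0$ as $R\to\infty$.

*Proof of Theorem 1:* The proof has four steps.

*Step 1:* The trajectory freezes.

*Step 2:* Partitions with $\Delta(P)<c$ do not survive.

*Step 3:* Partitions with $\Delta(P)>c$ can survive.

*Step 4:* The threshold is $c^*$.

***Step 1: The trajectory freezes.***

*Fixed links.* Put $\psi_e(s)=\int_0^ss'\phi_e(s')\,ds'$ and $\Psi(x)=\sum_e\psi_e(\|D_ex\|)$. The function $\Psi$ is bounded and Lipschitz. Each $\psi_e$ is concave as a function of $s^2$, with supergradient $\phi_e(s)/2$. With $L=L_t(x)$, this gives

$$\Psi(x')\le\Psi(x)+\tfrac12\langle Lx',x'\rangle-\tfrac12\langle Lx,x\rangle.$$

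Taking $x'=x-\eta_tLx$ and using $L\preceq2I$, we obtain

$$\Psi(x_{t+1})\le\Psi(x_t)-\eta_-(1-\eta_+)\|L_t(x_t)x_t\|^2+C\|p_t\|.\tag{8}$$

On each component of the graph of positive weights at $x$, replace all states by one of them, and call the result $\tilde x$. Then $L\tilde x=0$ and $\|x-\tilde x\|\le m^{3/2}r$. Therefore

$$\sum_e\phi_e[x]\|D_ex\|^2=\langle Lx,x-\tilde x\rangle\le m^{3/2}r\|Lx\|.\tag{9}$$

Thus $\|Lx\|$ is bounded away from zero whenever some edge has length in $[\delta,r-\delta]$, for fixed $\delta>0$. If no edge does, $\Psi(x)$ is within $|\mathcal E|r\delta$ of the finite set

$$\mathcal Z=\Big\{\sum_{e\in F}\psi_e(r):F\subseteq\mathcal E\Big\}.$$

Suppose that $\Psi(x_t)$ does not converge. Choose a nondegenerate closed interval, disjoint from $\mathcal Z$, strictly between its lower and upper limits. By (8), (9) and Lemma 4, at late times $\Psi$ decreases whenever it lies in this interval, and its upward jumps are shorter than the interval. So it cannot cross the interval upward, a contradiction.

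Hence $\Psi(x_t)$ converges, and (8) gives $L_t(x_t)x_t\to0$ and $x_{t+1}-x_t\to0$. By (9), every edge eventually has its length outside $[\delta,r-\delta]$, for every $\delta>0$. Since the increments vanish, each length either tends to zero or has lower limit at least $r$. Let $P$ consist of the components of the graph formed by edges of the first kind. Then $v_P(x_t)\to0$, and (9) gives $\phi_e[x_t]\to0$ on the cut edges.

*Random links.* Let $\nu=\max\{\eta_+,\,1-2\eta_-w_0/m\}<1$ and $\delta_0=(1-\nu)r/6$. Fix $P$ and a cut edge $e=\{i,j\}$ joining blocks $A$ and $A'$. Let $P'$ be obtained by merging these blocks. We claim that, a.s.,

$$v_P(x_t)\le\delta_0\text{ and }\|D_ex_t\|\le r\text{ infinitely often}\ \Longrightarrow\ \liminf v_{P'}(x_t)=0.\tag{10}$$

Start from such a state, and ignore the perturbations $p_t$ for the moment. Activate $e$ alone. Its endpoints move toward each other by a fraction $w\in[\eta_-w_0,\eta_+]$ of their distance. Every block then has diameter at most $\eta_+r+2\delta_0\le r-4\delta_0$. The centroids of $A$ and $A'$ are at distance at most

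$$\big|1-w(1/|A|+1/|A'|)\big|\,r+2\delta_0\le\nu r+2\delta_0=r-4\delta_0.$$

Next, activate the inner edges of $P$ one at a time, in repeated rounds. This preserves the centroids and does not increase the block diameters, so these edges stay in range. By Lemma 5(i), a fixed number of rounds gives $v_P\le\delta_0$. Every block of $P'$ now has diameter at most $r-2\delta_0$. Given $\varepsilon>0$, a fixed number of rounds on the inner edges of $P'$ then gives $v_{P'}\le\varepsilon$.

This sequence of activations has fixed length, and $p_t\to0$. At late times the perturbations therefore change the bounds above by $o(1)$, and all the edges remain in range. Given the past, the sequence has a fixed positive probability. Apply Lemma 3 along each residue class of times modulo its length. It follows that the sequence occurs after infinitely many of the times in (10). Letting $\varepsilon\to0$ along a countable set proves (10).

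There are finitely many pairs $(P,e)$, so (10) holds a.s. for all of them. On such a sample path, choose $P$ with the fewest blocks among those satisfying $\liminf v_P(x_t)=0$. The partition into singletons satisfies this condition, so $P$ exists. By (10) and minimality, at late times $v_P(x_t)\le\delta_0$ forces every cut edge to have length greater than $r$.

Choose a late $t_0$ for which $\mathcal S(t_0)$ occurs, $v_P(x_{t_0})\le\delta_0/2$, and $C_1\ell_k\|p_k\|\le\delta_0/2$ for all $k\ge t_0$. By induction, Lemma 5(ii) gives $v_P(x_t)\le\delta_0$ for all $t\ge t_0$. The cut edges never carry weight again, and $v_P(x_t)\to0$. This proves (i).

***Step 2: Partitions with $\Delta(P)<c$ do not survive.***

Call $x$ *$\delta$-frozen* if

- $v_P(x)\le\delta$,
- every cut edge has length at least $r-\delta$, and
- $\sum_{e\text{ cut}}\phi_e[x]\le\delta$.

A trajectory that freezes into $P$ is eventually $\delta$-frozen, for every $\delta>0$. Fix $\Delta(P)<h_0<h<c$ and $R>0$. We will find $S$ and $\delta$ such that Lemma 7 applies to the set of states that are not $\delta$-frozen. The probability of freezing into $P$ is then at most $\epsilon(R)$ for every $R$, which proves (ii).

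*The control.* Choose $z\in\mathcal C_P$ and a cut edge $e_0$ with $U(z)<h_0$ and $\|D_{e_0}z\|<r$. Let $R_0$ bound the norm on $\{U\le h_0\}$. Choose $S_1$ such that

$$e^{-\rho S_1}(R+R_0)\le(r-\|D_{e_0}z\|)/4.$$

Let $g:[0,S_1]\to\mathcal C_P$ solve $\dot g=\nabla U(g)$ with $g(S_1)=z$, and put $a(\tau)=2\nabla U(g(\tau))$. Then $\|g\|\le R_0$ and

$$\dot g=-\nabla U(g)+a,\qquad\tfrac14\int_0^{S_1}\|a\|^2\,d\tau=U(z)-U(g(0))<h_0.$$

Set

$$S=S_1+1,\quad R_1=R+2R_0+1,\quad G=\max_{\|x\|\le R_1+2}\|\nabla f(x)\|,\quad\Lambda=(4rG+2)/r^2.$$

Let $b\in(0,1/2)$ be small, and put $\delta=b^2$. In the rest of this step, $C$ does not depend on $b$ or $t$. We first take $b$ small and then $t$ large.

Let $t_1$ be the last time with $\tau_{t_1}-\tau_t\le S_1$. Let $\theta\ge t$ be the first time at which some cut edge has length at most $r$. The control has two stages.

1. For $t\le k<\min(\theta,t_1)$, use $u_k=a(\tau_k-\tau_t)$.
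2. If $\theta\le t_1$ and $\|y_\theta\|\le R_1$, use $u_k=-\Lambda y_\theta$ for $\theta\le k<t_2$, where $t_2$ is the first time with $\tau_{t_2}\ge\tau_\theta+b$.

At all other times $u_k=0$. For large $t$ we have $\tau_{t_2}-\tau_\theta\le2b$ and $t_2\le t^+$. The cost is at most $h_0+\Lambda^2R_1^2b/2\le h$.

Let $M_k=\sum_{t\le l<k}\sigma_l\Pi\xi_l$. By Doob's inequality, $\|M_k\|\le\delta$ throughout $[t,t^+]$ with probability $1-O(T_t/\delta^2)$. We show that, on this event, the controlled process cannot be $\delta$-frozen throughout $[t,t^+]$. Suppose that it is.

*The first stage produces a contact.* Before $\theta$ we have $q_k=0$. Put $\varepsilon_k=\|y_k-M_k-g(\tau_k-\tau_t)\|$. By (7) and Lemma 1, for $k<\min(\theta,t_1)$,

$$\varepsilon_{k+1}\le(1-\rho\alpha_k)\varepsilon_k+\alpha_k(2K\delta+C\alpha_k).$$

Therefore, for $k\le\min(\theta,t_1)$,

$$\varepsilon_k\le e^{-\rho(\tau_k-\tau_t)}(R+R_0)+2K\delta/\rho+o(1).$$

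If $\theta>t_1$, this gives $\|D_{e_0}x_{t_1}\|<r$, which contradicts the definition of $\theta$. So $\theta\le t_1$, and the same bound gives $\|y_\theta\|\le R_1$.

*The second stage breaks the contact layer.* For a cut edge $e$, let $w_{e,l}=\eta_l\phi_e[x_l]\mathbf 1\{e\in\mathcal E_l\}$. This weight is positive only if $\|D_ex_l\|\le r$. By (2),

$$\langle q_l,y\rangle=\sum_{e\text{ cut}}w_{e,l}\langle D_ex_l,D_ey\rangle\qquad(y\in\mathcal C_P).\tag{11}$$

In particular, $\|q_l\|\le2r\sum_ew_{e,l}$. Define

$$Q_k=\sum_{\theta\le l<k}q_l,\qquad J_k=\sum_{\theta\le l<k}\ \sum_{e\text{ cut}}w_{e,l}.$$

We prove by induction on $k\in[\theta,t_2]$ that $\|y_k-y_\theta\|\le1$ and $J_k\le b$. This holds at $k=\theta$. Suppose that it holds before $k$. Then $\|\nabla f(x_l)\|\le G$ for $\theta\le l<k$, and $J_k\le b+\delta\le2b$. The controlled version of (7) gives

$$\|y_l-y_\theta\|\le2b(G+\Lambda R_1)+2\delta+4rb\le Cb\le1\qquad(\theta\le l\le k).$$

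Take any cut edge $e$ and any $l\in[\theta,k)$ with $\|D_ex_l\|\le r$, and put $\omega=D_ex_l$. Since $\|\omega\|\ge r-\delta$ and $\|D_ey_\theta-\omega\|\le Cb$,

$$\langle\omega,D_ey_\theta\rangle\ge r^2/2.\tag{12}$$

Since $\|D_ex_k\|\ge r-\delta$,

$$2\langle\omega,D_e(x_k-x_l)\rangle=\|D_ex_k\|^2-\|\omega\|^2-\|D_e(x_k-x_l)\|^2\ge-Cb^2.$$

The same lower bound holds with $y_k-y_l$ in place of $x_k-x_l$, because $v_P\le b^2$. Now

$$Q_k-Q_l=-\sum_{l\le j<k}\alpha_j\big(\Pi\nabla f(x_j)+\Lambda y_\theta\big)+M_k-M_l-(y_k-y_l).$$

Using (12) and $2rG-\Lambda r^2/2=-1$, we obtain

$$\langle\omega,D_e(Q_k-Q_l)\rangle\le-(\tau_k-\tau_l)+Cb^2.\tag{13}$$

Multiply (13) by $w_{e,l}$, sum over $e$ and $l$, and use (11). This gives

$$\tfrac12\|Q_k\|^2\le\tfrac12\|Q_k\|^2+\tfrac12\sum_l\|q_l\|^2=\sum_l\langle q_l,Q_k-Q_l\rangle\le Cb^2J_k.$$

On the other hand, (11) and (12) give $R_1\|Q_k\|\ge\langle Q_k,y_\theta\rangle\ge r^2J_k/2$. Hence

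$$\|Q_k\|+J_k\le Cb^2.\tag{14}$$

For small $b$, this completes the induction.

Finally, apply (13) with $k=t_2$, $l=\theta$, and an edge that has length at most $r$ at time $\theta$. By (14), $b\le Cb^2+2r\|Q_{t_2}\|\le Cb^2$. This is false for small $b$, and (ii) follows.

***Step 3: Partitions with $\Delta(P)>c$ can survive.***

Choose $c<h_1<h_2<h<\Delta(P)$. On the compact set $\{U\le h\}$, all cut edges have length greater than $r+2\delta$, provided that $\delta\in(0,r/4]$ is small. Fix a large $t_0$, and condition on a state with

$$U(y_{t_0})\le h-h_2,\qquad v_P(x_{t_0})\le\delta/2.$$

Such states have positive probability, since $x_{t_0}$ has a positive density.

Let $\theta$ be the first time $k\ge t_0$ at which $U(y_k)>h$ or $v_P(x_k)>\delta$. Before $\theta$, the cut edges carry no weight, and $\|\nabla f(x_k)\|\le G$ for a constant $G$ independent of $\delta$ and $t_0$.

Let $\mathcal N$ be the event that $\mathcal S(t_0)$ occurs and that

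$$C_1\ell_k(\alpha_kG+\sigma_k\|\xi_k\|)\le\delta/2\qquad\text{for all }k\ge t_0.$$

This event is independent of $\mathcal F_{t_0}$, and its probability tends to one as $t_0\to\infty$. On $\mathcal N\cap\{\theta<\infty\}$, Lemma 5(ii) gives $v_P(x_\theta)\le\delta$, so $U(y_\theta)>h$. We now show that such an exit is unlikely.

Put $\lambda_k=(\log\tau_k)/h_1$ and $V_k=\exp(\lambda_k(U(y_k)-h))$. By (5), there is $\varepsilon\in(0,1)$ with $\lambda_{k+1}T_k\le1-\varepsilon$ for large $k$. Fix $k<\theta$, and write $\lambda=\lambda_{k+1}$, $\alpha=\alpha_k$, $\sigma=\sigma_k$ and $\hat y=y_k-\alpha\Pi\nabla f(x_k)$. Smoothness gives

$$U(\hat y)\le U(y_k)-\alpha\|\nabla U(y_k)\|^2+C\alpha(\delta+\alpha),$$

$$U(y_{k+1})\le U(\hat y)+\sigma\langle\nabla U(\hat y),\xi_k\rangle+\tfrac K2\sigma^2\|\xi_k\|^2.$$

The logarithmic moment generating function of the last two terms, evaluated at $\lambda$, equals

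$$-\frac{mn}2\log(1-\lambda K\sigma^2)+\frac{\lambda^2\sigma^2\|\nabla U(\hat y)\|^2}{2(1-\lambda K\sigma^2)}.$$

Since $\lambda\sigma^2\le2(1-\varepsilon)\alpha$, this is at most $(1-\varepsilon)\lambda\alpha\|\nabla U(y_k)\|^2+C\alpha+C\lambda\alpha^2$. Also $\lambda\ge\lambda_k$ and $U(y_k)\le h$. Therefore

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k\exp\Big(\lambda\alpha\big[-\varepsilon\|\nabla U(y_k)\|^2+C\delta+o(1)\big]\Big),\tag{15}$$

where $o(1)$ is deterministic and $C$ is independent of $\delta$.

Choose $\delta$ so that $C\delta\le\rho\varepsilon(h-h_2)$. If $U(y_k)\ge h-h_2$, then $\|\nabla U(y_k)\|^2\ge2\rho(h-h_2)$, and the exponent in (15) is negative for large $k$. Otherwise $V_k\le\tau_k^{-h_2/h_1}$, and the expected increase of $V_k$ is at most

$$V_k\,C\lambda\alpha\,e^{C\lambda\alpha}\le\alpha_k\tau_k^{-h_2/h_1+o(1)}.$$

These bounds are summable, because $h_2>h_1$. Since $U(y_\theta)>h$ implies $V_\theta>1$, optional stopping gives

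$$\Pr\big(\theta<\infty,\ U(y_\theta)>h\mid\mathcal F_{t_0}\big)\le\tau_{t_0}^{-h_2/h_1}+\sum_{k\ge t_0}\alpha_k\tau_k^{-h_2/h_1+o(1)}.$$

The right side tends to zero as $t_0\to\infty$.

Thus $\mathcal N\cap\{\theta=\infty\}$ has positive probability for large $t_0$. On this event the cut edges stay out of range, and Lemmas 4 and 5(ii) give $v_P(x_t)\to0$ a.s. Lemma 6 completes the proof of (iii).

***Step 4: The threshold is $c^*$.***

If $c>c^*$, parts (i) and (ii) show that the trajectory a.s. freezes into the trivial partition. For that partition $y^P=x^*$, so Lemma 6 gives convergence in mean square. If $c<c^*$, apply (iii) to a partition that attains the maximum in (3). This proves (iv). ∎

Theorems 2 and 3 are proved in Appendices A and B.

## V. Numerical Example

*Example 1 (warehouse robots with limited range):* As in [1], robot $i$ has the cost $f_i(s)=\frac12\|s-d_i\|^2$, where $d_i$ is the location of its load. Truncate the Cucker–Smale weight used there at the radio range: $\phi_e(s)=0.25/(1+s^2)$ for $s\le r$, and $\phi_e(s)=0$ for $s>r$. If $d_A$ is the centroid of the loads in $A$, then

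$$\Delta(A,A')=\frac{|A||A'|}{2(|A|+|A'|)}\big(\|d_A-d_{A'}\|-r\big)_+^2.$$

For $r=0$, this is one half of Ward's merging cost in hierarchical clustering [22].

Take three robots, a complete social graph, $r=1$, and collinear loads at $0$, $4$ and $10$. The barriers can be computed exactly:

| Partition $P$ | $\Delta(P)$ |
|---|---|
| $\{1,3\},\{2\}$ | $0$ |
| $\{1\},\{2\},\{3\}$ | $9/4$ |
| $\{1\},\{2,3\}$ | $12$ |
| $\{1,2\},\{3\}$ | $49/3$ |

Hence $c^*=49/3$, while $c^\dagger=76/3$. Use $\eta_t=0.7$, $\alpha_t=0.3(t+1)^{-1/2}$ and $T_t=2c/\log(t+3)$ with $c>0$. This schedule has cooling constant $c$. For fixed links, and equally for the random links of Assumption 2(b), the number of possible fragmentations is:

- three for $c<9/4$;
- two for $9/4<c<12$;
- one for $12<c<49/3$;
- none for $c>49/3$.

*Comment 1:* For two agents with costs $\frac\rho2\|s-d_i\|^2$ and $D=\|d_1-d_2\|$, we have $c^*=\rho(D-r)_+^2/4$ and $c^\dagger=\rho D^2/4$. Letting $r\to0$ shows that the factor $1/2$ in the definition of $c^\dagger$ cannot be lowered.

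## VI. Conclusion

For smooth strongly convex costs, finite-range interactions allow exact distributed optimization from any initial state, provided that the agents add slowly vanishing noise. Under Assumptions 2 and 4, the critical cooling constant is the largest merging barrier of a coalition partition. Below it, the same barriers determine which fragmentations can occur.

We have not settled the boundary case $\Delta(P)=c$, and we give no bound on the time needed for all coalitions to merge. For general B-connected switching, we have only the sufficient constant $c^\dagger$.

## Appendix A

*Proof of Theorem 2:* Put $\Gamma=\|\nabla f(x^*)\|$, $\delta=r/8$ and $\mathcal A=\{x:\|x-x^*\|\le\delta\}$. It suffices to show that $\mathcal A$ is visited infinitely often a.s. Indeed, after a late enough visit, Lemmas 4 and 5(ii) give $v_P(x_t)\to0$ for the trivial partition, and Lemma 6 then applies.

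Fix $R$ and $c^\dagger<h<c$. Choose $S$ with $e^{-\rho S}(R+\|x^*\|)\le\delta/2$, and define

$$a(\tau)=2\Gamma e^{-\rho(S-\tau)},\qquad g(\tau)=\frac\Gamma\rho\big(1-e^{-\rho(S-\tau)}\big).$$

Then $\dot g=-\rho g+\Gamma-a$, $g(0)\ge0$, $g(S)=0$ and $\frac14\int_0^Sa^2\le c^\dagger$.

Let $\hat x_k$ be the update without noise or control, and put $a_k=a(\tau_k-\tau_t)$. Use the control

$$u_k=-a_k\frac{\hat x_k-x^*}{\|\hat x_k-x^*\|},$$

with the convention $0/0=0$. Its cost is at most $h$ for large $t$. Put $\omega_k=\hat x_k-x^*+\alpha_ku_k$ and

$$N_k=\sum_{t\le l<k}\Big(\sigma_l\big\langle\omega_l/\|\omega_l\|,\xi_l\big\rangle+\sigma_l^2\|\xi_l\|^2/\delta\Big).$$

The first terms form a martingale with variance $O(T_t)$ over $[t,t^+]$. The second terms have total mean $O(T_t)$. So, with probability $1-o(1)$ uniformly in $x_t$, we have $|N_k|\le\delta/8$ and $\sigma_k\|\xi_k\|\le\delta/2$ throughout the window.

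Suppose that this event occurs and $\mathcal A$ is not visited. Then $\|\omega_k\|>\delta/2>\alpha_ka_k$, so $\|\omega_k\|=\|\hat x_k-x^*\|-\alpha_ka_k$. Moreover,

$$\|\omega_k+\sigma_k\xi_k\|\le\|\omega_k\|+N_{k+1}-N_k.$$

By (6), the quantity $\varepsilon_k=\|x_k-x^*\|-N_k-g(\tau_k-\tau_t)$ satisfies

$$\varepsilon_{k+1}\le(1-\rho\alpha_k)\varepsilon_k+\alpha_k(\rho\delta/8+C\alpha_k).$$

Hence $\|x_{t^+}-x^*\|\le\delta/2+\delta/4+o(1)<\delta$, a contradiction. Apply Lemma 7 and let $R\to\infty$. ∎

## Appendix B

*Proof of Theorem 3:* Switching off some noise coordinates according to the current state preserves the Gaussian moment bound in Lemma 4. Thus Lemmas 4 and 5 and Step 1 remain valid. Lemma 7 remains valid for controls that act through the noise coordinates currently switched on.

Let $P$ be nontrivial. Each block $A$ contains an endpoint $i_A$ of a cut edge. In a $\delta$-frozen state with $\delta<r/2$, this agent uses its noise. Given a control $u\in\mathcal C_P$ with value $u_A$ on block $A$, define $\tilde u$ by $\tilde u_{i_A}=|A|u_A$, with all other components zero. Then $\Pi\tilde u=u$ and $\|\tilde u\|^2\le m\|u\|^2$.

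Step 2 uses the control only through its projection, and only while the state is $\delta$-frozen. Its martingale estimate also remains valid. Since $m\Delta(P)<c$, we may choose $h$ there with $mh<c$. Freezing into $P$ therefore has probability zero.

So the agents reach consensus a.s., and the noise stops after a finite time. From then on, (7) for the trivial partition gives

$$\|y_{t+1}-x^*\|\le(1-\rho\alpha_t)\|y_t-x^*\|+\alpha_tKv_P(x_t).$$

Lemma 2 gives $x_t\to x^*$. ∎

## Appendix C

*Infinitely many activations do not suffice.* Take two scalar agents with costs $\frac12(s-1)^2$ and $\frac12(s+1)^2$, and run the algorithm of [1]. Use two graphs: the empty graph, and one link with weights $1/2$. While the graph is empty, each agent performs gradient descent on its own cost. Since the step sizes are not summable, a long enough empty period brings the agents within $1/2$ of $1$ and $-1$, respectively.

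Alternate such periods with single activations of the link. All assumptions of [1, Theorem 1] hold, but the states do not converge to the optimum $0$. What fails is the claim in Step 2 of that proof that the distance to the optimum is eventually nonincreasing.

*Almost sure convergence needs side information.* Consider any rule, possibly with memory, that all agents run with independent private randomness. Assume that:

- the rule commutes with translations of the costs and states;
- agents are given no information about the network, such as $m$ or their degrees;
- agents farther apart than $r$ exchange nothing.

Suppose that the rule converges a.s. to the optimum on every instance, including that of a lone agent. A lone agent with cost $\frac12\|s-d\|^2$, started at $d$, then has an a.s. bounded path. It stays within some distance $R$ of $d$ with probability at least $3/4$, where $R$ does not depend on $d$.

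Place two such agents at centers more than $2R+r$ apart. With probability at least $9/16$, they never interact and converge to different points. This is a contradiction. In particular, no deterministic rule of this kind solves every instance.
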